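# A Better-than-3/2 Approximation Algorithm for the Metric Clustered Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustered traveling salesman problem asks for a shortest tour in which each of a given family of vertex sets is visited consecutively. For symmetric lengths obeying the triangle inequality, we give a deterministic polynomial-time algorithm with ratio $\frac32-10^{-42}$. The clusters may be arbitrary in number and size, and may be nested or overlap. The two end vertices of a cluster may be free or prescribed, but its direction of traversal may not be prescribed. The best earlier ratios were $1.9$ for disjoint clusters with free end vertices and $4$ for the path version with overlapping clusters.

## 1 Introduction

Consider a complete graph on a vertex set $V$, with symmetric nonnegative rational lengths $l(u,v)$ that obey the triangle inequality, and subsets $V_1,\dots,V_k$ of $V$ called *clusters*. A tour is *clustered* if the vertices of every cluster are consecutive on it. The *clustered traveling salesman problem* (CTSP) asks for a shortest clustered tour. In the classical problem the clusters partition $V$; here they are arbitrary sets. With singleton clusters CTSP is the traveling salesman problem (TSP). Christofides [7] and Serdyukov [19] approximate TSP within $\frac32$, and Karlin, Klein and Oveis Gharan [13, 14] within $\frac32-10^{-36}$.

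For an unbounded number of clusters, the known ratios are considerably larger. Guttmann-Beck, Hassin, Khuller and Raghavachari [10] obtained $2.75$ for disjoint clusters with unspecified end vertices. Bao and Liu [2] lowered this to $2.17$, and Bao, Liu, Yu and Li [3] to $1.9$. When the two end vertices of each cluster are given, the ratio $1.8$ of [10] was lowered to about $1.714$ by Kawasaki and Takazawa [15]. Anily, Bramel and Hertz [1] gave $\frac53$ for clusters in a prescribed order. For overlapping clusters, Guttmann-Beck, Knaan and Stern [11] gave a $4$-approximation for the path version. Parameterized algorithms appear in [23].

In this paper we show that CTSP with arbitrary clusters can be approximated within a ratio below $\frac32$. More precisely, a $(\frac32-\delta)$-approximation for TSP, where $0\le\delta\le\frac12$, yields a $(\frac32-\frac{\delta}{250000}+\varepsilon)$-approximation for CTSP, for every fixed $\varepsilon>0$. Together with [14] this gives the ratio $\frac32-10^{-42}$. The result covers unspecified end vertices, given end vertices, ordered clusters, and the path version. It does not cover the two variants in [10] that prescribe the *starting* vertex of each cluster, which contain the stacker crane problem. The degree of the running time is a very large constant.

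Separate approximations inside and between the clusters lose twice, because the parity correction between clusters must cross the clusters again. We bound this second loss and then cancel it. Let $M$ be, roughly, the length of a cluster's path when only a constant number of well-spread vertices are counted. We first choose end vertices and connect the clusters while losing only $M/2$ in each cluster. This is the main new step. We then find paths inside the clusters that save $M/2$ against the ratio $\frac32$. The two terms cancel at every level of nesting.

The first step uses the correlated sampling of [16, 6], the shifting technique of [12], and Wolsey's analysis of parity correction [22]. The second adapts the dynamic program of Traub, Vygen and Zenklusen [21], which goes back to Blum et al. [4]; see also [20, 17]. What we add to it is the explicit saving, with an error term that does not accumulate over nested clusters.

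Outline of the paper: Section 2 gives notation and the known results we need. Section 3 proves two lemmas about random end vertices in one cluster. Section 4 chooses end vertices and connects the clusters. Section 5 treats paths between two given vertices. Section 6 combines these parts for arbitrary clusters.

## 2 Preliminaries

Fix $\delta\in[0,\frac12]$ such that TSP has a deterministic polynomial-time $(\frac32-\delta)$-approximation algorithm. Fix $0<\varepsilon\le\frac1{200}$ with $1/\varepsilon$ an integer, and put
$$K=1+\frac1\varepsilon,\qquad \eta=10^{-5},\qquad \gamma=\frac12-\frac{\delta}{250000}+80\varepsilon .$$
Thus $0<\gamma<1$. A quantity is *bounded* if it is at most a function of $\varepsilon$. We write $x^+=\max(x,0)$, and $\partial U$ for the set of edges with exactly one end in $U$.

### 2.1 Consecutive orderings

A *PQ-tree* is a rooted ordered tree whose inner nodes are labeled P or Q. An ordering of its leaves is *admissible* if it results from permuting the children of P-nodes and reversing the children of some Q-nodes.

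**Theorem 2.1** (Booth and Lueker [5]) *Given subsets of a finite set, one can decide in polynomial time whether some linear ordering makes all of them intervals. If so, one can construct a PQ-tree whose admissible orderings are exactly these orderings.*

### 2.2 Parity correction

A *$T$-join* is a set of edges whose odd-degree vertices are exactly those of $T$.

**Theorem 2.2** (Edmonds and Johnson [8]) *In a connected multigraph with nonnegative lengths and $|T|$ even, a shortest $T$-join can be found in polynomial time. Its length is at most $\sum_e l(e)\xi_e$ for every $\xi\ge0$ that satisfies $\xi(\partial U)\ge1$ whenever $|U\cap T|$ is odd.*

### 2.3 The rural postman problem

The *rural postman problem* (RPP) asks for a shortest closed walk that traverses each of a given set of undirected edges.

**Theorem 2.3** (Li et al. [18, Theorem 1.2]) *A polynomial-time $\alpha$-approximation for TSP yields a polynomial-time $(\alpha+\varepsilon)$-approximation for RPP, for every fixed $\varepsilon>0$.*

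Their reduction is deterministic.

### 2.4 Jobs and routes

A job models a cluster for which paths have already been computed. Formally, a *job* is a nonempty vertex set $X$ with a symmetric nonnegative *service cost* $C(s,t)$, $s,t\in X$, such that
$$C(a,b)\le l(a,s)+C(s,t)+l(t,b)\qquad(a,b,s,t\in X).\tag{1}$$
We allow $s=t$. The jobs of an instance are disjoint.

For a vertex set $X$ and $s,t\in X$, define
$$M_X(s,t)=\max_{N\subseteq X,\ |N|\le K}\ \big(\text{length of a shortest walk from $s$ to $t$ through all of $N$}\big).$$
This is at least the diameter of $X$.

There are two kinds of *items*:

- A *link* from $u$ to $v$ has cost and weight $l(u,v)$.
- A *visit* to a job $X$, from $s\in X$ to $t\in X$, has cost $C(s,t)$ and weight $M_X(s,t)$.

A *route* is a sequence of items, each starting where the previous one ends, in which no job is visited twice. It *serves* the set of jobs that it visits. We write $c(R)$ for its cost, $w(R)$ for its weight, and $l(R)$ for the sum of the distances between the two ends of each item. Merging consecutive links increases none of these quantities. We therefore assume that a route used for comparison has no two consecutive links.

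If $R$ runs from $s\in S$ to $t\in S$ and serves jobs that partition $S$, then
$$w(R)\ge M_S(s,t),\qquad l(R)\ge l(s,t).\tag{2}$$
For the first inequality, take $N\subseteq S$ with $|N|\le K$, and replace the visit to each job $X$ by a shortest walk through $N\cap X$.

## 3 A single cluster

This section concerns one job $X$ with at most $K$ vertices. For a pair $\pi=(s,t)$ of its vertices, let
$$d_\pi=l(s,t),\qquad M_\pi=M_X(s,t),\qquad B_\pi=\tfrac12(M_\pi-d_\pi).$$
Here $M_\pi$ is the length of a shortest walk from $s$ to $t$ through all of $X$. For $p\in X$, let
$$r_\pi(p)=\tfrac12\big(l(p,s)+l(p,t)-d_\pi\big),\qquad g_\pi(p)=\tfrac12\big(d_\pi-|l(p,s)-l(p,t)|\big).$$
Both are nonnegative, and
$$\min\big(l(p,s),l(p,t)\big)=r_\pi(p)+g_\pi(p).\tag{3}$$
For a second pair $\pi'=(a,b)$, let $\operatorname{dist}(\pi,\pi')$ be the smaller of $l(s,a)+l(b,t)$ and $l(s,b)+l(a,t)$. A walk through $X$ meets $a$ and $b$ in some order, so
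$$\operatorname{dist}(\pi,\pi')+d_{\pi'}\le M_\pi.\tag{4}$$

Let $\mu$ be a probability distribution on pairs with $\mu(s,t)=\mu(t,s)$, and let $\nu$ be the distribution of the first coordinate. Denote by $d$, $M$, $B$ and $r(p)$ the $\mu$-averages of $d_\pi$, $M_\pi$, $B_\pi$ and $r_\pi(p)$. Note that $\frac M2=\frac d2+B$. Finally, let $G(p)$ be the maximum of $g_\pi(p)$ over all pairs $\pi$, and set
$$\omega(p,q)=\big(\min(G(p),G(q))-B\big)^+ .$$

**Lemma 3.1** *If $p$ and $q$ are drawn independently from $\nu$, then*
$$\mathbb E\,r(p)+\mathbb E\,\omega(p,q)\le \frac B2 .$$

**Proof:** Fix $\pi=(s,t)$ and a shortest walk from $s$ to $t$ through $X$. Let $y(p)\in[0,M_\pi]$ be the position of the first occurrence of $p$ on this walk, and let $\bar y(p)=\min(y(p),M_\pi-y(p))$. We claim that
$$G(p)\le\max(B_\pi,\bar y(p)).\tag{5}$$
Take any pair $(a,b)$ with $y(a)\le y(b)$. If $y(a)\le y(p)\le y(b)$, then (3) gives $g_{(a,b)}(p)\le\bar y(p)$. If $y(p)<y(a)$, then
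$$2g_{(a,b)}(p)\le l(p,a)+l(a,b)-l(p,b)\le y(b)-y(p)-l(p,b)\le M_\pi-d_\pi,$$
because $d_\pi\le y(p)+l(p,b)+M_\pi-y(b)$. The case $y(p)>y(b)$ is symmetric. This proves (5).

Close the walk by the edge $(t,s)$ into a circle of length $2m$, where $m=\frac12(M_\pi+d_\pi)=M_\pi-B_\pi$. The distance $l(p,q)$ is at most the distance along this circle. The latter equals the measure of those $\tau\in[0,m)$ for which $(\tau,\tau+m]$ contains exactly one of $y(p),y(q)$. Writing $F(\tau)=\Pr[\tau<y(p)\le\tau+m]$, we get
$$\mathbb E\,l(p,q)\le\int_0^m2F(1-F)\,d\tau=\frac m2-\frac12\int_0^m(1-2F)^2\,d\tau .$$
For $B_\pi\le\tau\le M_\pi-B_\pi$ we have $F(\tau)=\Pr[y(p)>\tau]$. Hence, for $B_\pi\le\tau\le M_\pi/2$,
$$(1-2F(\tau))^2+(1-2F(M_\pi-\tau))^2\ge2\big(F(\tau)-F(M_\pi-\tau)\big)^2\ge2\Pr[\bar y(p)>\tau]^2 .$$
The integral of $\Pr[\bar y(p)>\tau]^2$ over this range is $\mathbb E\,(\min(\bar y(p),\bar y(q))-B_\pi)^+$. With (5), we obtain
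$$\mathbb E\,l(p,q)+\mathbb E\big(\min(G(p),G(q))-B_\pi\big)^+\le\tfrac14(M_\pi+d_\pi).$$
Average this over $\pi$. By convexity of $x^+$, we get $\mathbb E\,l(p,q)+\mathbb E\,\omega(p,q)\le\frac14(M+d)$. The symmetry of $\mu$ gives $\mathbb E\,r(p)=\mathbb E\,l(p,q)-\frac d2$, and the lemma follows. ■

The next lemma is needed only to pass below $\frac32$. Call an ordered pair $(a,p)$ of vertices *good* if $r(a)\le\frac34B$ and $l(a,p)\le\frac18B$.

**Lemma 3.2** *If $B>0$ and $a,p$ are drawn independently from $\nu$, then $(a,p)$ is good with probability at least $1/5184$.*

**Proof:** Choose $\pi_0=(s_0,t_0)$ with $B_{\pi_0}\le B$, and let $y$ denote positions on its walk. Every vertex $v$ satisfies $M_{\pi_0}\ge y(v)+d_{\pi_0}-l(s_0,v)$, and so $y(v)\le l(s_0,v)+2B$. Likewise $M_{\pi_0}-y(v)\le l(v,t_0)+2B$.

Applying (4) in both directions gives $\operatorname{dist}(\pi,\pi_0)\le B_\pi+B_{\pi_0}$. By Markov's inequality, this is at most $7B$ with probability at least $\frac56$. In that case the first vertex of $\pi$ has its position within $9B$ of $0$ or of $M_{\pi_0}$. These positions are covered by $144$ intervals of length $B/8$.

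By Lemma 3.1 and Markov's inequality, $r(a)\le\frac34B$ with probability at least $\frac13$. The vertices with both properties therefore have $\nu$-mass at least $\frac16$. Two of them in the same interval form a good pair. By the Cauchy–Schwarz inequality, this has probability at least $(\frac16)^2/144$. ■

## 4 Unspecified end vertices

Here the service costs are given, and we seek a closed route from a vertex $o$ that serves all jobs. A linear program covers the jobs fractionally by short pieces of routes. We order the pieces at random. Each job takes its end vertices and its outgoing connection from the first piece containing it. Other pieces may then arrive at the wrong vertices, and Section 3 bounds the cost of repairing this.

Until Theorem 4.5, every job has at most $K$ vertices. We treat $o$ as a new vertex that forms an additional job $\{o\}$ of service cost zero, and we assume there is at least one other job. Fix a closed route $R$ serving all jobs, and let $B(R)$ be the sum of the values $B_\pi$ over its visits.

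### 4.1 The linear program

The *size* of a link is its length, and the size of a job is its diameter. Put $\beta=1/\varepsilon$. For an offset $\theta\in\{0,\dots,\beta-1\}$ and integers $h$, let $\lambda_h=\beta^{\theta+h\beta}$. Let $n_h$ be the number of links and jobs of $R$ whose size exceeds $\lambda_h$. The powers of $\beta$ below a positive number sum to at most twice that number. Averaging over $\theta$, some offset therefore satisfies
$$\sum_h\lambda_hn_h\le2\varepsilon\,w(R).\tag{6}$$

Choose $h_0<h_1$ so that $\lambda_{h_0}$ is smaller than every positive distance and $\lambda_{h_1}$ is at least every distance. The *layers* are $h_0,\dots,h_1-1$; polynomially many suffice.

Among the jobs of size at most $\lambda_h$, call two adjacent if they contain vertices at distance at most $\lambda_h$. The connected components are the *$h$-clouds*. A job is *active* in layer $h$ if its size lies in $(\lambda_h,\lambda_{h+1}]$. The *nodes* of layer $h$ are the $h$-clouds and the active jobs. Every job of positive size is active in exactly one layer.

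A *piece* of layer $h$ is a sequence of at most $\beta^\beta$ distinct nodes, with an entry vertex and an exit vertex specified for each active job in it.

A *connection* between two consecutive nodes is a sequence of edges, called *hops*. It starts at the exit of the first node and ends at the entry of the second. Any vertex of a cloud may serve as its entry or exit. Each hop but the last ends in the $h$-cloud in which the next hop starts. The *price* of a hop is its length plus $5\lambda_h$.

Each piece uses cheapest connections, which are found by shortest path computations. Its price is the total price of its connections, plus $8\lambda_{h+1}$ unless its last node is the cloud containing $o$.

The program has nonnegative variables $\mu_X(\pi)$ for the pairs of each job, $x_e$ for the edges between different jobs, and $z_Q$ for the pieces. Let $\nu_X$ be the first marginal of $\mu_X$. Let $\hat x$ be obtained from $x$ by adding $\mu_X(s,t)$ to the edge $\{s,t\}$ for every job $X$ and every pair with $s\ne t$. We minimize
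$$\frac12\sum_el(e)x_e+\sum_X\sum_\pi\mu_X(\pi)\Big(C(\pi)+\frac12M_\pi-\eta B_\pi\Big)+\sum_Q\operatorname{price}(Q)\,z_Q$$
subject to the following constraints.

- **(a)** Each $\mu_X$ is a symmetric probability distribution.
- **(b)** $x(\partial\{p\})=2\nu_X(p)$ for every job $X$ and every $p\in X$.
- **(c)** $\hat x(\partial U)\ge2$ for every vertex set $U$ that contains a whole job and does not contain $o$.
- **(d)** In each layer, the pieces containing a given node have total $z$-value $1$. Those containing an active job $X$ with entry $s$ and exit $t$ have total value $\mu_X(s,t)$.

There are polynomially many variables, and (c) can be separated by minimum cut computations. The program can thus be solved in polynomial time.

**Lemma 4.1** *If the offset satisfies (6), the optimal value is at most*
$$c(R)+\Big(\frac12+72\varepsilon\Big)w(R)-\eta B(R).$$

**Proof:** Let $x$ count the links of $R$. Let $\mu_X$ give mass $\frac12$ to each orientation of the visit to $X$. Then (a)–(c) hold. For each orientation of $R$, we partition the nodes of every layer into pieces, and we let $z$ be the average of the two solutions. Let $A$ be the total length of the links of $R$. It suffices to show that each solution has price at most $A+72\varepsilon w(R)$.

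List the jobs in the order of $R$, ending with $\{o\}$, and fix a layer $h$. Mark every active job and the last job of every cloud. The marks correspond to the nodes. There are at most $n_h$ active jobs. There are at most $n_h+1$ clouds, because passing from one cloud to another requires a link or a job of size greater than $\lambda_h$.

Delete the jobs and links of size greater than $\lambda_{h+1}$. At most $n_{h+1}+1$ segments of the list remain. Cut the marked jobs of each segment into as few consecutive pieces as possible. A segment with $j\ge1$ marks needs at most $(j-1)/\beta^\beta$ cuts. One piece ends at the cloud of $o$, and there are at most $n_{h+1}+2n_h/\beta^\beta$ others. Their charges of $8\lambda_{h+1}$ total at most $8\lambda_{h+1}n_{h+1}+16\lambda_hn_h$.

The links between consecutive marks in a piece form a connection, once links inside a cloud are omitted. Each link used is longer than $\lambda_h$ or touches an active job, so at most $2n_h$ are used. Their price is at most $12\lambda_hn_h$ plus the total length of the links of $R$ whose size lies in $(\lambda_h,\lambda_{h+1}]$.

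Summing over the layers gives at most $A+36\sum_h\lambda_hn_h$. Now apply (6). ■

### 4.2 Rounding

Figure 1 turns a solution of the program and an ordering of the pieces into a route. For a job $X$, the notation of Section 3 refers to $\mu_X$.

> **Algorithm Round**
>
> **Input:** A feasible solution $(\mu,x,z)$ and an ordering of the pieces with $z_Q>0$.
>
> **returns** A closed route serving all jobs.
>
> **Step 1.** The *owner* of a node is the first piece of its layer that contains it. Each job of positive size *selects* the entry $a$ and exit $b$ specified by its owner. A job of size zero selects any pair. Start a multigraph $H$ with one *service edge* $(a,b)$ per job. Connect the jobs of each $h_0$-cloud by edges of length zero.
>
> **Step 2.** Process the layers $h$ in increasing order. A node that is last in its owner is a *root*. Every other node *buys* the connection to the next node of its owner; add these hops to $H$. Then, regarding each job as a single vertex, join components by edges of length at most $\lambda_{h+1}$ between jobs of a common $(h+1)$-cloud, until each such cloud lies in one component.
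>
> **Step 3.** Move all edge ends to selected vertices, as described below.
>
> **Step 4.** Correct the parities, as described below, and **return** an Euler tour.

*Figure 1: Procedure Round*

**Moving the ends.** A hop that leaves an active job of its layer already starts at the selected exit $b$. A hop that enters such a job at a vertex $p$ is an *arrival* at $p$. There are three kinds.

- The *own* arrival belongs to the job's owner. It may be absent; if it is present, then $p=a$.
- Another arrival is *good* if $(a,p)$ is a good pair. Its end is moved to $a$.
- Every remaining arrival is *plain*. Its end is moved to the nearer of $a$ and $b$.

Any other end of a non-service edge is moved to the selected exit of its job, and that job is called *spoiled*. Active jobs that are roots, and jobs of size zero, are also spoiled.

**Correcting the parities.** For each job with plain arrivals, choose one, at $p^*$ say, that maximizes $g_{(a,b)}(p^*)$. Add to the complete graph a *switch edge* $(a,b)$ of length
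$$|l(p^*,a)-l(p^*,b)|=l(a,b)-2g_{(a,b)}(p^*).$$
Let $T$ be the set of odd-degree vertices of $H$, and compute a shortest $T$-join. Add its ordinary edges to $H$. For each switch edge in it, move the chosen arrival to the farther of $a,b$ instead of the nearer. This changes the same parities as the switch edge, and it increases the distance moved by the length of that edge.

To bound the cost, define for each job $X$ of positive size
$$f(X)=\frac d2+r(a)\cdot\mathbf 1[\text{no own arrival}]+\sum_{\text{plain }p}\big(B+r_{(a,b)}(p)\big)+\sum_{\text{good }p}\frac78B+\sum_{\{p,q\}}\omega(p,q).$$
The sums range over arrivals at $X$, the last over all unordered pairs of distinct arrivals. Let $\Gamma$ be the sum of the following amounts:

- $\frac12\sum_el(e)x_e$;
- the selected service costs and the values $f(X)$;
- the prices of the bought connections;
- $8\lambda_{h+1}$ for each root of each layer $h$, other than the cloud of $o$.

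**Lemma 4.2** *Algorithm Round returns a closed route that serves all jobs and costs at most $\Gamma$.*

**Proof:** *Connectivity.* At the start of layer $h$, each $h$-cloud lies in one component. Follow the bought connections from any node. At each step, either the owner becomes earlier in the ordering, or it stays the same and we advance within it. We therefore reach a root. Hence fewer joining edges are added in this layer than there are roots. There is only one $h_1$-cloud, so $H$ is connected after Step 3. Switching an arrival preserves this, since $a$ and $b$ are joined by the service edge.

After Step 4 all degrees are even. An Euler tour of the component of $o$ is the required route, with service edges read as visits and all other edges as links.

*Spoiled jobs.* We reserve $\frac32$ times its size for every spoiled job. A hop of layer $h$ has at most two ends in clouds. Moving them and making the reservations costs at most $2\lambda_h+3\lambda_h$, which is included in its price. In the same way, a joining edge costs at most $6\lambda_{h+1}$, including its length. A root job needs a reservation of at most $\frac32\lambda_{h+1}$. The charges of $8\lambda_{h+1}$ cover both.

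It remains to pay for moving the arrivals and for the $T$-join.

*A fractional join.* For each job $X$ and each pair $\pi=(s,t)$ in it, define a walk from $s$ to $t$ by the first case that applies.

1. If $X$ has a plain arrival, take the shorter of $s,a,b,t$ and $s,b,a,t$, with the switch edge in the middle. By (4), its length is at most $M_\pi-2g_{(a,b)}(p^*)$.
2. If $X$ is spoiled, take $s,a,b,t$.
3. If $X$ has a good arrival or has no own arrival, take $s,a,t$.
4. Otherwise take $s,t$.

The walk contains all of $T\cap X$. Indeed, in case 3 only $a$ can have odd degree, and in case 4 no vertex of $X$ does. Let $2\xi$ be $x$ plus the sum of these walks, weighted by $\mu_X(\pi)$.

Let $|U\cap T|$ be odd. By taking complements, assume $o\notin U$. Choose a job $X$ that meets $U\cap T$, and let $U'=U\cup X$. An edge of $\partial U'\setminus\partial U$ has an end in $X\setminus U$. By (b), such edges have total $x$-value at most $2\nu_X(X\setminus U)$.

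Each walk of $X$ contains a vertex of $U$, so it crosses $\partial U$ at least once for each of its ends outside $U$. These walks therefore contribute at least $2\nu_X(X\setminus U)$ to $2\xi(\partial U)$. If a pair of another job is separated by $U'$, then its walk crosses $\partial U$. Consequently
$$2\xi(\partial U)\ge\hat x(\partial U')\ge2,$$
and Theorem 2.2 applies.

*The cost in one job.* We compare $f(X)$ with the distance that the arrivals are moved plus half the average length of the walks. In case 1, by (3), this amount is at most
$$\frac d2+B-g_{(a,b)}(p^*)+\sum_{\text{plain }p}\big(r_{(a,b)}(p)+g_{(a,b)}(p)\big)+\sum_{\text{good }p}\frac B8 .$$
Every plain arrival other than the chosen one satisfies
$$g_{(a,b)}(p)\le\min(G(p),G(p^*))\le B+\omega(p,p^*).$$
So the amount is at most $f(X)$.

In case 2, the reservation pays for the walks and $f(X)$ pays for the good arrivals. In case 3, the walks contribute $\frac d2+r(a)$. The term $r(a)$ occurs in $f(X)$ if the own arrival is absent. Otherwise there is a good arrival, whose charge $\frac78B\ge r(a)+\frac18B$ covers it. In case 4, the amount is $\frac d2$. ■

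Now order the pieces by drawing them without replacement, with probabilities proportional to $z$. The first piece drawn from any set is then distributed proportionally to $z$ within that set. The same holds for the undrawn pieces after any initial sequence of draws. In particular, by (d), a piece $Q$ owns each of its nodes with probability $z_Q$.

**Lemma 4.3** *Every job $X$ of positive size satisfies $\mathbb E f(X)\le\frac M2-\eta B$.*

**Proof:** For a piece $Q$ in which $X$ is a node, let $\pi_Q$ be its pair in $X$ and $p_Q$ its entry. Let $\kappa_Q$ be the total value of the pieces $Q'$ containing $X$ for which $(p_{Q'},p_Q)$ is good. Charge to $Q$ the term $r(a)$ when $Q$ owns $X$ and the own arrival is absent. Also charge to $Q$ the term of its arrival when that arrival is plain or good. We claim that the expected charge is at most
$$z_Q\Big(r(p_Q)+\frac B2-\frac{B\kappa_Q}{16}\Big).\tag{7}$$

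If $X$ is the first node of $Q$, the expected charge is $z_Qr(p_Q)$, and (7) holds. Otherwise let $u$ be the node before $X$ in $Q$. Let $\mathcal Q$ be the set of pieces that contain $X$ but not $u$, and let $\sigma\le1$ be their total value. The pieces containing $X$ or $u$ have total value $1+\sigma$. Hence
$$\Pr[Q\text{ owns }X\text{ but not }u]=z_Q-\frac{z_Q}{1+\sigma}=\frac{\sigma z_Q}{1+\sigma}.$$
Suppose that $Q$ owns $u$ while $Q'\ne Q$ owns $X$. Then $Q'$ precedes $Q$, so $Q'\in\mathcal Q$, and $Q'$ is the first piece containing $X$ or $u$. For each $Q'\in\mathcal Q$, the probability of this pair of owners is therefore $z_{Q'}z_Q/(1+\sigma)$.

Let $\kappa'\ge\kappa_Q-(1-\sigma)$ be the part of $\kappa_Q$ that comes from $\mathcal Q$. The expected charge is at most
$$\frac{z_Q}{1+\sigma}\Big(\sigma r(p_Q)+\sigma B+\sum_{Q'\in\mathcal Q}z_{Q'}r_{\pi_{Q'}}(p_Q)-\frac{B\kappa'}8\Big).$$
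By (d), the sum over $\mathcal Q$ is at most $r(p_Q)$. Also $\frac\sigma{1+\sigma}\le\frac12-\frac{1-\sigma}4$ and $\frac1{1+\sigma}\ge\frac12$. These inequalities give (7).

Next consider distinct pieces $Q_1,Q_2$ in which $X$ is preceded by $u_1,u_2$. Both yield arrivals only if each $Q_i$ owns $u_i$. If $Q_1$ is the earlier, it must be the first piece containing $u_1$ or $u_2$, which has probability at most $z_{Q_1}$. Given that, $Q_2$ owns $u_2$ with probability at most $z_{Q_2}$. So both arrivals occur with probability at most $2z_{Q_1}z_{Q_2}$. The last sum in $f(X)$ thus has expectation at most $\mathbb E\,\omega(p,q)$, with $p,q$ independent and distributed as $\nu_X$.

Sum (7) over $Q$ and apply Lemmas 3.2 and 3.1:
$$\mathbb Ef(X)\le\frac d2+\mathbb E\,r(p)+\frac B2-\frac{B}{16\cdot5184}+\mathbb E\,\omega(p,q)\le\frac d2+B-\eta B.\qquad■$$

A job of positive size selects its pair according to $\mu_X$. In a job of size zero, all service costs are equal by (1). Each connection of $Q$ is bought with probability $z_Q$, and $Q$ owns its last node with probability $z_Q$. By Lemma 4.3, $\mathbb E\,\Gamma$ is therefore at most the objective value of $(\mu,x,z)$.

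An ordering with $\Gamma\le\mathbb E\,\Gamma$ can be found deterministically. Apart from a constant, $\Gamma$ is a linear combination of polynomially many indicators, each prescribing the owners of one or two nodes. Their probabilities after any initial sequence of draws can be computed as in the proof above. We repeatedly append the piece that minimizes the conditional expectation of $\Gamma$.

### 4.3 The algorithm

A second route is better when $B(R)$ is small. In each job, choose $(a,b)$ to minimize $C(a,b)-l(a,b)$. Apply Theorem 2.3 to these edges, using a zero-length edge to a copy of $a$ if $a=b$. Replace one traversal of each chosen edge by a visit.

**Lemma 4.4** *This route costs at most $c(R)+(\frac12-\delta+\varepsilon)w(R)+2B(R)$.*

**Proof:** By (4), the RPP optimum is at most $w(R)$. The replacements add $\sum(C(a,b)-l(a,b))$. This is at most the sum of $C(\pi)-d_\pi$ over the visits of $R$, which equals $c(R)-w(R)+2B(R)$. ■

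Figure 2 combines the two routes and removes the restriction on the number of vertices in a job.

> **Algorithm Tour**
>
> **Input:** A set of jobs and a vertex $o$.
>
> **returns** A closed route from $o$ serving all jobs.
>
> **Step 1.** Reduce every job with more than $K$ vertices to $K$ of them. Start with any vertex, and repeatedly add a vertex farthest from those already chosen [9].
>
> **Step 2.** For each offset $\theta$, solve the linear program and apply Algorithm Round with an ordering for which $\Gamma\le\mathbb E\,\Gamma$.
>
> **Step 3.** Compute the route of Lemma 4.4, and **return** the cheapest route found.

*Figure 2: Procedure Tour*

**Theorem 4.5** *For jobs with any numbers of vertices, Algorithm Tour runs in polynomial time. Its route costs at most $c(R)+\gamma\,w(R)$ for every closed route $R$ from $o$ that serves all jobs.*

**Proof:** Suppose Step 1 reduces a job $X$, and let $\rho$ be the largest distance from a vertex of $X$ to the chosen set. The chosen vertices are pairwise at least $\rho$ apart. Hence $\rho\le M_X(s,t)/(K-1)=\varepsilon M_X(s,t)$ for all $s,t\in X$.

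Move the ends of each visit of $R$ to nearest chosen vertices. By (1), this gives a route $R'$ for the reduced jobs with
$$c(R')\le c(R)+4\varepsilon w(R),\qquad w(R')\le(1+4\varepsilon)w(R).$$
Apply Lemmas 4.1–4.4 to $R'$. Average the bounds of Lemmas 4.1 and 4.4 with weights $\frac2{2+\eta}$ and $\frac\eta{2+\eta}$. The terms in $B(R')$ cancel, and the cheapest route costs at most
$$c(R')+\Big(\frac12-\frac\delta{250000}+72\varepsilon\Big)w(R')\le c(R)+\gamma\,w(R).\qquad■$$

## 5 Paths between given vertices

Now a set $\mathcal J$ of jobs partitions a set $S$ of $n$ vertices, and we seek a route between given vertices $s,t\in S$. We want to pay the factor $\gamma$ on $w(R)-M_S(s,t)$ instead of on $w(R)$. Following [21], a dynamic program guesses items of $R$, on which nothing is lost. Algorithm Tour handles the rest.

A *system* is a list of routes serving disjoint sets of jobs. Its *type* consists of the set of jobs served and the list of pairs of route ends. Its cost and weight are summed over its routes. We write $D(\cdot)$ for the sum of the distances between the two ends of each route.

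Let $k_0$ be a sufficiently large bounded integer. A set of jobs is *listed* if it arises from $\mathcal J$ by at most $k_0$ operations of the following kinds.

1. Delete one job.
2. For a vertex $u$ and an interval $I$, retain the jobs contained in $\{v:l(u,v)\in I\}$.
3. For a number $\lambda$, form the graph of edges of length at most $\lambda$ on the vertices of the current jobs and at most $2k_0$ further vertices. Retain the jobs contained in one component.

Each operation has polynomially many outcomes. The listed sets can therefore be enumerated, and the algorithm of Figure 3 executed, in polynomial time.

> **Algorithm Paths**
>
> **Input:** Jobs $\mathcal J$ that partition $S$.
>
> **returns** For all $s,t\in S$, a route from $s$ to $t$ serving $\mathcal J$.
>
> **Step 1.** Store an *initial system* for each type with a listed job set and at most $k_0$ pairs. It joins each pair by a link, and it serves all the jobs by Algorithm Tour from the start of the first pair.
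>
> **Step 2.** Repeat the following $k_0n$ times. For each type, try all ways to form a system of that type by concatenating the routes of at most $k_0$ stored systems and at most $k_0$ further items. Store the cheapest system seen, with consecutive links merged.
>
> **Step 3.** **return** the systems stored for the types $(\mathcal J,(s,t))$.

*Figure 3: Procedure Paths*

For the analysis, we *split* a system by *keeping* some of its items and grouping the maximal runs of the other items into subsystems. Suppose that $R$ is split recursively to depth at most $k_0n$. Suppose also that every split involves at most $k_0$ kept items and subsystems, and that all types that occur are stored. By induction on the depth, the returned route then costs at most
$$(\text{cost of the kept items})+(\text{cost of the initial systems for the final subsystems}).\tag{8}$$
We use two kinds of split. Consider a system with $k$ routes and weight $w$.

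**The threshold split.** Put $\lambda=\varepsilon w/k$ and keep the items of weight greater than $\lambda$. Their number $q$ is at most $k/\varepsilon$, and at most $k+q$ runs remain. Form the graph of edges of length at most $\lambda$ on the ends of these runs and the vertices of their jobs. Each run lies in one component, together with its jobs. The runs of each component form a subsystem. Its job set arises by at most $q+1$ operations.

**Lemma 5.1** *Suppose a threshold split keeps weight $w_0$ and produces subsystems $R_i$. Then their initial systems cost at most*
$$\sum_i\big(c(R_i)+\gamma w(R_i)+3D(R_i)\big)+12(\varepsilon w+w_0).$$

**Proof:** Let $R_i$ have $k_i$ routes, and close each of them by a link. Every job has diameter at most $\lambda$, so each of its vertices is within $\lambda$ of an end of its visit. Since the component is connected, the closed routes can be spliced together one at a time. Each splice uses two links of length at most $3\lambda$.

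The resulting closed route exceeds $R_i$ in cost and in weight by at most $D(R_i)+6\lambda k_i$. By Theorem 4.5 and $\gamma\le1$, the initial system costs at most $c(R_i)+\gamma w(R_i)+3D(R_i)+12\lambda k_i$. Finally, $\lambda\sum_ik_i\le\lambda(k+q)\le\varepsilon w+w_0$. ■

**The slab split.** This split has two parameters, a vertex $u$ and an integer $\kappa$. The *height* of a vertex $v$ is $l(u,v)$. The *span* of a link is the interval between the heights of its ends. The span of a visit is the smallest interval containing the heights of all vertices of its job. The length of a span is at most the weight of the item.

A *level* is a real number that is not a height. It is *sparse* if it lies in at most $\kappa$ spans. The other levels have total measure at most $w/\kappa$. Keep every item whose span contains a sparse level. The sparse levels divide the vertices into at most $n$ slabs, and the runs in each slab form a subsystem.

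A run starts either at the start of a route or just after an item that crosses one of the two levels bounding its slab. So each subsystem has at most $k+2\kappa$ routes.

To fit (8), we peel off the slabs from the bottom, in at most $n$ stages. The items entirely above a sparse level form a system with at most $k+\kappa$ routes. This system splits into its lowest slab, the part above that slab, and at most $\kappa$ kept items. Every job set that occurs arises from the job set of the original system by one operation of the second kind.

**Lemma 5.2** *Given a system $R'$ with $k$ routes and weight $w$, one can keep weight at least $D(R')-\varepsilon w$ by $k$ successive rounds of slab splits. The number of routes in every subsystem is at most a function of $k$ and $\varepsilon$.*

**Proof:** Let the $j$th route run from $u_j$ to $v_j$. In round $j$, split every current subsystem, with $k'$ routes and weight $w'$ say, using the parameters $u_j$ and $\kappa=kk'/\varepsilon$.

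Consider a route of this subsystem that is part of the $j$th original route. Its spans cover all levels between the heights of its ends. The weight now kept in it is therefore at least the difference of these heights minus $w'/\kappa$. Over all such routes in all subsystems, the subtracted terms total at most $\varepsilon w/k$. An item kept earlier has weight at least the difference between the heights of its ends.

Summing along the $j$th route, its kept weight is at least $l(u_j,v_j)-\varepsilon w/k$. Now sum over $j$. ■

**Theorem 5.3** *Let $R$ be any route from $s$ to $t$ serving $\mathcal J$, and put $\Delta_w=w(R)-M_S(s,t)$ and $\Delta_l=l(R)-l(s,t)$. Algorithm Paths returns a route from $s$ to $t$ of cost at most*
$$c(R)+(\gamma+64\varepsilon)\Delta_w+64\varepsilon\Delta_l .$$

**Proof:** We split $R$ in three stages.

*Stage 1.* Let $N$ attain the maximum in $M_S(s,t)$. Keep the at most $K$ visits to jobs that meet $N$. Let $w_N$ be their weight and $l_N$ the sum of the distances between their ends. The rest of $R$ is a system $R^-$ with at most $K+1$ routes.

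A walk through $N$ can be formed from walks replacing the kept visits and direct edges between them. Thus $M_S(s,t)\le D(R^-)+w_N$. Also $D(R^-)\le l(R)-l_N$. It follows that
$$w(R^-)-D(R^-)\le\Delta_w,\qquad w(R^-)+l_N-l(s,t)\le\Delta,\tag{9}$$
where $\Delta=\Delta_w+\Delta_l$.

*Stage 2.* Apply to $R^-$ the slab split with parameters $s$ and $1$. Let $w^*$ be the weight that is not kept. We claim that $w^*\le2\Delta$.

For this estimate, replace the visits kept in Stage 1 by links. The spans of these links and of the items of $R^-$ cover $[0,l(s,t)]$. By (9), their total length is at most $l(s,t)+\Delta$. The levels covered exactly once therefore have measure at least $l(s,t)-\Delta$. Each such level lies in the span of a replacing link or of an item kept in Stage 2. Hence
$$l_N+w(R^-)-w^*\ge l(s,t)-\Delta,$$
and (9) gives the claim.

*Stage 3.* Perform $1/\varepsilon$ phases. In each phase, apply the threshold split to every current subsystem, and then apply Lemma 5.2 to every resulting subsystem. No item is kept twice, so some phase keeps weight at most $\varepsilon w^*$. Stop just after the threshold splits of that phase, and let $R_i$ be the subsystems at that moment.

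The remainder of the phase would keep weight at least $\sum_iD(R_i)-\varepsilon w^*$. Thus $\sum_iD(R_i)\le2\varepsilon w^*$. By the triangle inequality, $D(R^-)$ is at most $\sum_iD(R_i)$ plus the weight kept from $R^-$. With (9), this gives
$$\sum_iw(R_i)\le w(R^-)-D(R^-)+\sum_iD(R_i)\le\Delta_w+2\varepsilon w^*.$$

Along any branch, the number of threshold and slab splits is bounded, and so are all numbers of routes. Hence (8) applies for a suitable bounded $k_0$. By Lemma 5.1, the returned route costs at most
$$c(R)+\gamma(\Delta_w+2\varepsilon w^*)+6\varepsilon w^*+24\varepsilon w^*\le c(R)+\gamma\Delta_w+64\varepsilon\Delta .\qquad■$$

## 6 Arbitrary clusters

We return to CTSP. Fix a vertex $v_0$, and replace every cluster that contains it by its complement. The clustered tours then correspond to the orderings of $V\setminus\{v_0\}$ in which all these sets are intervals. Theorem 2.1 describes these orderings by a PQ-tree, and we identify each node of the tree with its set of leaves. Figure 4 processes the tree from the leaves upward, treating the children of each node as jobs.

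> **Algorithm Clusters**
>
> **Input:** Lengths $l$ on $V$, and clusters $V_1,\dots,V_k$.
>
> **returns** A clustered tour, if one exists.
>
> **Step 1.** Construct the PQ-tree, or report that there is no clustered tour. Give every leaf service cost zero.
>
> **Step 2.** Process each inner node $S$ after its children. For all $s,t\in S$, find a route from $s$ to $t$ serving the children. At a P-node, use Algorithm Paths. At a Q-node, find a cheapest route that visits the children in the given order or its reverse, by a shortest path computation.
>
> Expand each route into an ordering of $S$, replacing each visit by an ordering that attains its service cost. Let $C_S(a,b)$ be the minimum, over these orderings and their reversals, of the length of the walk from $a$ through the ordering to $b$.
>
> **Step 3.** At the root $S$, choose $s,t$ to minimize $l(v_0,s)+C_S(s,t)+l(t,v_0)$, and **return** the corresponding tour.

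*Figure 4: Procedure Clusters*

Each $C_S$ is symmetric and satisfies (1). By the triangle inequality, $C_S(s,t)$ is at most the cost of the route found from $s$ to $t$. All orderings produced are admissible for the subtree of $S$, so the returned tour is clustered.

Fix an optimal clustered tour, of length $OPT$. It traverses each node $S$ by a path from a vertex $s_S$ to a vertex $t_S$. Let $L_S$ be the length of this path, and abbreviate $d_S=l(s_S,t_S)$ and $M_S=M_S(s_S,t_S)$.

**Lemma 6.1** *For every node $S$,*
$$C_S(s_S,t_S)\le L_S+(\gamma+64\varepsilon)(L_S-M_S)+64\varepsilon(L_S-d_S).$$

**Proof:** At a leaf all terms vanish. At an inner node, let $R$ be the route that visits the children $X$ in the optimal order, each from $s_X$ to $t_X$. Let $A$ be the total length of its links, so that $L_S=A+\sum_XL_X$. We have
$$C_S(s_S,t_S)\le A+\sum_XC_X(s_X,t_X)+(\gamma+64\varepsilon)\Big(A+\sum_XM_X-M_S\Big)+64\varepsilon\Big(A+\sum_Xd_X-d_S\Big).$$
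At a P-node this is Theorem 5.3. At a Q-node the route found costs at most $c(R)$, and both brackets are nonnegative by (2).

Substitute the induction hypothesis for each $C_X(s_X,t_X)$. All terms $M_X$ and $d_X$ cancel, and the stated bound remains. ■

**Theorem 6.2** *Suppose TSP has a deterministic polynomial-time $(\frac32-\delta)$-approximation algorithm, where $0\le\delta\le\frac12$. Fix $\varepsilon$ as in Section 2. For symmetric lengths obeying the triangle inequality and any family of clusters, Algorithm Clusters runs in deterministic polynomial time. It either reports correctly that no clustered tour exists, or returns one of length at most*
$$\Big(\frac32-\frac{\delta}{250000}+208\varepsilon\Big)OPT .$$

**Proof:** Apply Lemma 6.1 at the root. The returned tour has length at most $OPT+(\gamma+128\varepsilon)L_S$, and $L_S\le OPT$.

Algorithm Paths is called at most once per node. Every service cost is a sum of at most $|V|+1$ input lengths, so its encoding length stays polynomial. The total running time is therefore polynomial. ■

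**Corollary 6.3** *Metric CTSP with arbitrary clusters has a deterministic polynomial-time $(\frac32-10^{-42})$-approximation algorithm.*

**Proof:** By [14], we may take $\delta=10^{-36}$. Take $\varepsilon=10^{-44}$. ■

**Corollary 6.4** *The same ratio holds for the following variants.*

1. *Some clusters $V_i\ne V$ have one or both end vertices given, with the direction of traversal free.*
2. *The clusters partition $V$ and their cyclic order is given.*
3. *A Hamiltonian path is sought in which every cluster forms a subpath, with the two ends of the path either free or given.*

**Proof:** A vertex $v$ is an end of a consecutive cluster $V_i\ne V$ exactly when $V_i\setminus\{v\}$ is also consecutive. For the first variant, add these sets as clusters. For the second, add the union of each two successive clusters, and reverse the resulting tour if necessary.

For the third variant, build the PQ-tree on $V$ itself and return the shortest ordering found at the root. If ends $s,t$ are given, first add the clusters $V\setminus\{s\}$ and $V\setminus\{t\}$. Lemma 6.1 holds with the same proof for an optimal path, and gives the ratio. ■

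**Remark 6.5** Since TSP is a special case, no ratio for CTSP can be better than the best ratio for TSP. Theorem 6.2 transfers a fixed fraction of any improvement over $\frac32$ from TSP to CTSP. We have not shown that the best ratios of the two problems are equal.

## References

[1] S. Anily, J. Bramel and A. Hertz, "A $\frac53$-approximation algorithm for the clustered traveling salesman tour and path problems," *Operations Research Letters* **24** (1999), pages 29-35.

[2] X. Bao and Z. Liu, "An improved approximation algorithm for the clustered traveling salesman problem," *Information Processing Letters* **112** (2012), pages 908-910.

[3] X. Bao, Z. Liu, W. Yu and G. Li, "A note on approximation algorithms of the clustered traveling salesman problem," *Information Processing Letters* **127** (2017), pages 54-57.

[4] A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson and M. Minkoff, "Approximation algorithms for orienteering and discounted-reward TSP," *SIAM J. Comput.* **37** (2007), pages 653-670.

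[5] K. S. Booth and G. S. Lueker, "Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms," *J. Comput. System Sci.* **13** (1976), pages 335-379.

[6] N. Buchbinder, J. Naor and R. Schwartz, "Simplex partitioning via exponential clocks and the multiway cut problem," *Proc. STOC* (2013).

[7] N. Christofides, "Worst-case analysis of a new heuristic for the travelling salesman problem," Technical Report 388, Carnegie-Mellon University (1976).

[8] J. Edmonds and E. L. Johnson, "Matching, Euler tours and the Chinese postman," *Mathematical Programming* **5** (1973), pages 88-124.

[9] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science* **38** (1985), pages 293-306.

[10] N. Guttmann-Beck, R. Hassin, S. Khuller and B. Raghavachari, "Approximation algorithms with bounded performance guarantees for the clustered traveling salesman problem," *Algorithmica* **28** (2000), pages 422-437.

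[11] N. Guttmann-Beck, E. Knaan and M. Stern, "Approximation algorithms for not necessarily disjoint clustered TSP," *J. Graph Algorithms Appl.* **22** (2018), pages 555-575.

[12] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM* **32** (1985), pages 130-136.

[13] A. R. Karlin, N. Klein and S. Oveis Gharan, "A (slightly) improved approximation algorithm for metric TSP," *Proc. STOC* (2021), pages 32-45.

[14] A. R. Karlin, N. Klein and S. Oveis Gharan, "A deterministic better-than-3/2 approximation algorithm for metric TSP," *Proc. IPCO* (2023).

[15] M. Kawasaki and K. Takazawa, "Improving approximation ratios for the clustered traveling salesman problem," *J. Oper. Res. Soc. Japan* **63** (2020), pages 60-70.

[16] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields," *J. ACM* **49** (2002), pages 616-639.

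[17] H. Li, "Reducing Asymmetric Path TSP to Asymmetric TSP," arXiv:2611.21453 (2026).

[18] H. Li, J. Li, W. Li, R. Xie and X. Yang, "Approximating the rural postman problem below 3/2," arXiv:2608.27607 (2026).

[19] A. I. Serdyukov, "On some extremal walks in graphs" (in Russian), *Upravlyaemye Sistemy* **17** (1978), pages 76-79.

[20] V. Traub and J. Vygen, *Approximation Algorithms for Traveling Salesman Problems*, Cambridge University Press (2025).

[21] V. Traub, J. Vygen and R. Zenklusen, "Reducing Path TSP to TSP," *SIAM J. Comput.* **51** (2022); arXiv:1907.10376.

[22] L. A. Wolsey, "Heuristic analysis, linear programming and branch and bound," *Mathematical Programming Study* **13** (1980), pages 121-134.

[23] J. Zhao et al., "Improved approximation algorithms for clustered TSP and subgroup planning," *Proc. AAAI* (2025).
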